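# Site-wise double robustness: multisite causal inference when the correct model varies across sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly robust methods that share their working models across sites assume that one model is correct at every site. We ask what is possible when each site follows either the shared propensity score model or the shared outcome model, but which one varies across sites and is unknown. The other nuisance function at each site is arbitrary, and the covariate distributions may differ. With $K$ sites of size $n\gtrsim\log K$, $N=Kn$, and $s$-sparse models in a sufficiently high dimension $p$, we show that the minimax error for the average treatment effect is of order
$$\frac1{\sqrt N}+\frac{s\log p}{N}+\frac1n\sqrt{\frac{s\log p}{K}}.$$
Root-$N$ estimation is therefore possible if and only if $s\log p\lesssim\min(n,\sqrt N)$. The added robustness costs no efficiency when both models hold everywhere. For sites of fixed size, the rate is $K^{-1/4}$ up to a logarithmic factor.

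**Keywords:** Causal Inference; Distribution Shift; Double Robustness; High-dimensional Data; Minimax Rate

## 1. Introduction

Research networks estimate treatment effects by combining hospitals whose patient populations differ. Tong et al. (2025) proposed DisC²o-HD for this setting. It fits a sparse propensity score (PS) model and a sparse outcome model (OM), with coefficients shared by all sites, and inserts them into the augmented inverse propensity weighted (AIPW) estimator. Its robustness results concern two cases: the PS model holds at all sites, or the OM holds at all sites.

Misspecification need not be so uniform. One hospital may follow the network's prescribing protocol but have unusual outcomes. Another may have standard outcomes but prescribe by local custom. The AIPW estimator evaluated at the true shared coefficients is unbiased at both hospitals. Yet neither model holds in the network, and the pooled fits converge to the wrong coefficients. Can the accuracy of this oracle be attained without knowing which model holds where?

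Existing results do not answer this question. For a single population, Tan (2020) and Ning et al. (2020) allow one model to be wrong if its fit has a sparse limit. Athey et al. (2018) and Wang and Shah (2024) allow a specified nuisance function to be arbitrary. The closest result is that of Liu et al. (2023), who attain the parametric rate when one nuisance function, unknown which, is sparse and the other is arbitrary. Gu et al. (2026) and Gu (2026) give related results for black-box learners. These works need one nuisance function to be learnable throughout the population. In our setting neither is, even if the site label is used as a covariate. Han et al. (2023) let the correct model depend on the site, but they fit the models locally, so their remainder is governed by the local sample size.

We make three contributions.

- Firstly, we determine the minimax rate up to constants. It contains a new term, $n^{-1}\sqrt{s\log p/K}$, which is the price of not knowing which model holds at each site. Averaging local estimators guarantees the root-$N$ rate only when $K(s\log p)^2\ll n$. Our bound allows $K$ to be almost exponential in $n$.
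- Secondly, a single estimator attains this rate and, below the threshold, is asymptotically equivalent to the efficient oracle when both models hold everywhere.
- Thirdly, five patients per site suffice for consistency, but order $\log K$ patients per site are necessary for the root-$N$ rate.

The results are information-theoretic. The estimator comes from a minimax theorem, and we impose no limit on computation or communication.

Several tools are borrowed. Bounding cumulative forecast error by an entropy goes back to Barron (1987). Combining information bounds with minimax duality follows Russo and Van Roy (2016) and Bubeck et al. (2015). We also use sequential one-step estimation (Luedtke and van der Laan, 2016), separate folds for the two nuisance functions (Newey and Robins, 2018), and conditionally symmetric martingales (de la Peña, 1999). The lower bounds draw on sparse mixture detection (Verzelen and Arias-Castro, 2017) and moment matching (Cai and Low, 2011). The term $s\log p/N$ is familiar from Cai and Guo (2017). The main new ingredient is Lemma 6.

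Throughout, $Pf=\int f\,dP$ and $\operatorname{expit}(z)=1/\{1+\exp(-z)\}$. We write $H$ for entropy and $I$ for mutual information. Positive constants $c,C$ may change between lines and depend only on the constants $c_0,\kappa$ of Section 3.1.

## 2. Methodology

Site $k\le K$ holds $n$ independent copies of $(X,T,Y)\sim P_k$, where $X\in\mathbb R^p$, $T\in\{0,1\}$ and $Y=Y(T)$. Sites are independent. Let
$$\pi_k(x)=P_k(T=1\mid X=x),\qquad \mu_k(x)=\mathbb E_k(Y\mid T=1,X=x).$$
The target is
$$\tau=\frac1K\sum_{k=1}^K\tau(P_k),\qquad \tau(P_k)=\mathbb E_k\,\mu_k(X).$$
Under unconfoundedness this is the mean outcome under treatment. The control arm is handled in the same way, and the average treatment effect is the difference.

**Definition 1** *The network is site-wise correctly specified if there are vectors $\theta^*,\beta^*$, each with at most $s$ nonzero entries, such that every site satisfies at least one of*
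$$\text{(PS)}\ \ \pi_k(X)=\operatorname{expit}(X^T\theta^*)\ \text{a.s.},\qquad\qquad\text{(OM)}\ \ \mu_k(X)=X^T\beta^*\ \text{a.s.}$$

We call the condition that holds the *type* of the site. The types are unknown. The oracle estimator is
$$\hat\tau^*=\frac1N\sum_{k,i}\Big\{X_{ki}^T\beta^*+\frac{T_{ki}(Y_{ki}-X_{ki}^T\beta^*)}{\operatorname{expit}(X_{ki}^T\theta^*)}\Big\}.$$

### 2.1 Background: Pooled method

Pooling fails even with an intercept as the only covariate. Suppose half of the sites have $(\pi_k,\mu_k)=(1/2,1/2)$ and half have $(1/4,0)$. Definition 1 holds with $\theta^*=\beta^*=0$, and $\tau=1/4$. The pooled AIPW estimator, which DisC²o-HD is designed to approximate, converges to the mean outcome among the treated. That mean is $1/3$.

### 2.2 Naive method: Simple average

Averaging local doubly robust estimators avoids this inconsistency when each site is large. However, the local remainders, of order $s\log p/n$, need not cancel. The resulting guarantee does not improve as $K$ grows.

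### 2.3 Proposed method

Appendix A.1 replaces $Y$ by a binary outcome $V$ and restricts the coefficients to a grid. For a record $Z=(X,T,V)$ and numbers $w,m$, put
$$\phi(w,m;Z)=m+Tw(V-m).$$
Let $r=\lfloor n/5\rfloor$, and let $\mathcal F_k$ denote the data of the first $k$ sites.

**Algorithm 1** Sequential AIPW with a bias correction

*Require:* a finitely supported prior on networks.

1. For $k=1,\dots,K$ and $t=1,\dots,r$, let $\mathcal G_{kt}=\sigma(\mathcal F_{k-1},Z_{k1},\dots,Z_{k,t-1},X_{kt})$. Compute the forecasts
$$\bar e_{kt}=\Pr(T_{kt}=1\mid\mathcal G_{kt}),\qquad \bar m_{kt}=\Pr(V_{kt}=1\mid\mathcal G_{kt},T_{kt}=1).$$
2. Compute $S_k=\sum_{t\le r}\phi(1/\bar e_{kt},\bar m_{kt};Z_{kt})$ and its predicted bias $\bar b_k=\mathbb E\{S_k-r\tau(P_k)\mid\mathcal F_{k-1}\}$.
3. Return $\tilde\tau=(Kr)^{-1}\sum_k(S_k-\bar b_k)$.

We show that Algorithm 1 has small average risk under every prior. A minimax theorem then gives one estimator with small risk on every network.

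Learning the type of a site costs one bit. This leaves a bias of order $1/n$, which does not average out over sites. Step 2 removes it to the required accuracy, because the bias turns out to depend only weakly on the unknown shared coefficients.

## 3. Theoretical Results

### 3.1 Assumptions

Fix $c_0\in(0,1/4]$ and $\kappa\ge10$.

**Assumption 1 (Unconfoundedness)** *At each site, $\{Y(0),Y(1)\}$ is independent of $T$ given $X$.*

**Assumption 2 (Overlap)** *$c_0\le\pi_k(X)\le1-c_0$ for all $k$.*

**Assumption 3 (Design)** *For all $k$ and all unit vectors $u$ with at most $2s$ nonzero entries,*
$$\mathbb E_k(X^Tu)^2\ge1/\kappa,\qquad \mathbb E_k\exp\{(X^Tu)^2/\kappa\}\le2.$$
*The law of $X$ has a density with respect to the $p$-fold product of Lebesgue measure plus counting measure on the integers.*

Assumption 3 is the usual eigenvalue and sub-Gaussian condition. It imposes no similarity between sites. The density requirement serves only to apply the minimax theorem.

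**Assumption 4 (Model)** *$|Y|\le1$, and the network is site-wise correctly specified.*

Let $\mathfrak R=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$, with the supremum over all networks satisfying Assumptions 1–4.

### 3.2 Upper bound

**Theorem 2** *Let $n\ge5$, $d=s\log(pN)$, and*
$$\varepsilon=\frac dN+\frac1n\sqrt{\frac dK}+\min\Big\{\exp(-cn),\Big(\frac dK\Big)^{1/4}\Big\}.$$
*There is an estimator $\hat\tau$, depending only on the data and $(s,c_0,\kappa)$, such that under Assumptions 1–4,*
$$\mathbb E|\hat\tau-\tau|\le C(N^{-1/2}+\varepsilon).$$
*If both (PS) and (OM) hold at every site, the same estimator satisfies $\mathbb E|\hat\tau-\hat\tau^*|\le C\varepsilon$.*

If $d=o(\min(n,\sqrt N))$, then $\varepsilon=o(N^{-1/2})$. The estimator is then root-$N$ consistent for every assignment of types. When both models hold everywhere, it has the limit law of the oracle. For comparison, the sparsity condition of Tong et al. (2025) is $s=o(\sqrt n)$ up to logarithms, although their estimator is distributed and ours is not.

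### 3.3 Lower bound

**Theorem 3** *Let $n\ge5$, $s\ge2$, $p\ge s^2$, and $d_0=s\log(1+p/s^2)$. Then*
$$\mathfrak R\ge c\left[\frac1{\sqrt N}+\min\Big\{\frac{d_0}N+\frac1n\sqrt{\frac{d_0}K},\ \frac1{\log N}\Big\}+\frac{\exp(-Cn)}{K^{1/4}}\right].$$

The construction for the middle term uses no covariate shift. The construction for the last term lets the prevalence of one binary covariate vary across sites.

### 3.4 The minimax rate

**Corollary 4** *Fix $\gamma>0$. Suppose $s\ge2$, $p\ge s^3$, $N\le p^\gamma$, and $n\ge\max(5,C\log K)$. Then*
$$\mathfrak R\asymp\frac1{\sqrt N}+\frac{s\log p}N+\frac1n\sqrt{\frac{s\log p}K}$$
*whenever the right side is at most $1/\log N$, with constants that may depend on $\gamma$. As $N\to\infty$, $\mathfrak R=O(N^{-1/2})$ if and only if $s\log p=O(\min(n,\sqrt N))$.*

Indeed, under these conditions $d\asymp d_0\asymp s\log p$ and $\exp(-cn)\le CN^{-1/2}$. The third term dominates precisely when $n\lesssim s\log p\lesssim K$. So site-wise robustness is free in rate when $K\lesssim n$.

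The two theorems also describe small sites.

**Corollary 5** *Let $n\ge5$, $s\ge2$ and $p\ge s^2$. The root-$N$ rate requires $n\gtrsim\log K$. If $n,s,p$ are fixed and $K\to\infty$, then*
$$K^{-1/4}\lesssim\mathfrak R\lesssim(K/\log K)^{-1/4}.$$

If the types are known, or are known to be the same at all sites, our proof gives the bound $C(N^{-1/2}+d/N)$ for every $n\ge5$ (see Appendix A.2). Both new phenomena are therefore caused by not knowing which model holds where.

## 4. Conclusion

Double robustness can be made to hold separately at each site of a network. At the root-$N$ scale, its cost is that $s\log p$ must not exceed the size of one site.

We have not given a computationally efficient estimator, and so we report no simulations. The hard instances resemble sparse mixture problems, which suggests that efficient algorithms may need stronger sparsity. We do not prove this. The cases $n\le4$ and the exact rate for $1\ll n\ll\log K$ also remain open.

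## Appendix A. Proofs and Technical Details

We use two standard facts repeatedly. Hoeffding's lemma says that a centered variable $W$ with range of length $L$ has $\mathbb E\exp(W)\le\exp(L^2/8)$. Ville's inequality says that a nonnegative supermartingale started at one ever exceeds $\exp(z)$ with probability at most $\exp(-z)$.

### A.1 Reduction to a finite model

Draw $V\in\{0,1\}$ with $\Pr(V=1\mid X,T,Y)=1/2+TY/8$. This maps $\mu_k$, $\tau$ and the conditional mean of the oracle by $y\mapsto1/2+y/8$. Averaging over this randomization cannot increase either risk in Theorem 2. Through Appendix A.3, $\mu_k$, $\tau$ and $\hat\tau^*$ refer to the transformed problem.

Let $M=\log\{(1-c_0)/c_0\}>1$. Assumptions 2–4 give $\|\theta^*\|_2\le\sqrt\kappa M$ and $\|\beta^*\|_2\le\sqrt\kappa$, where a vector used by no site is set to zero. On each support of size $s$, cover these balls with mesh $cN^{-2}$. Let $[z]_L$ denote clipping to $[-L,L]$. The grid points define classes $\mathcal E$ and $\mathcal M$ of functions
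$$e(x)=\operatorname{expit}([x^T\theta]_{2M}),\qquad m(x)=1/2+[x^T\beta]_2/8,$$
with $\log(|\mathcal E||\mathcal M|)\le Cd$. For two candidates $f,f'$ in the same class, let $\rho(f,f')$ be the distance between their grid points.

Round $\theta^*$ and $\beta^*$ on their supports, and replace each correctly specified function by the corresponding candidate. This changes the law of the data, the target and the oracle by $O(1/N)$, in total variation or in mean. All estimators below are bounded, so the risks change by $O(1/N)=O(\varepsilon)$.

For a small constant $c_1$, every resulting site law $P$ has the following properties.

- **(a)** The functions $\pi,\mu$ and all candidates take values in $[c_1,1-c_1]$. Given $X$ and $T=0$, $V$ is a fair coin.
- **(b)** For distinct candidates in one class, $P\exp\{c_1(f-f')^2/\rho(f,f')^2\}\le2$.
- **(c)** If $f$ is the correct candidate at this site, then $P\{|f-f'|\ge c_1\rho(f,f')\}\ge c_1$ for every $f'$ in its class.

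Property (b) follows from Assumption 3, since the links are Lipschitz. For (c), consider a PS site with rounded coefficient $\theta$. The Paley–Zygmund inequality gives $|X^T(\theta-\theta')|\ge\rho/\sqrt{2\kappa}$ with probability at least $1/(8\kappa^4)$. Since $|X^T\theta^*|\le M$ and the mesh is small, $|X^T\theta|>3M/2$ has probability at most $1/(16\kappa^4)$. Outside that event,
$$|e-e'|\ge c\min\{|X^T(\theta-\theta')|,1/2\}.$$
As $\rho\le C$, this proves (c). OM sites are treated identically.

Let $\mathcal P_e$ be the set of dominated laws satisfying (a)–(c) with $\pi=e$. Define $\mathcal P_m$ likewise with $\mu=m$. It suffices to treat networks with all $P_k\in\mathcal P_e\cup\mathcal P_m$ for some pair $(e,m)$. We will use the identity
$$\mathbb E_P\{\phi(w,m;Z)\mid X\}=\mu+(\pi w-1)(\mu-m).\tag{1}$$

### A.2 Main result

The following single-site lemma is proved in Appendix A.3.

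**Lemma 6** *Let $(\eta,P)$ have a finitely supported law, where $\eta$ determines a pair $(e,m)$ and $P\in\mathcal P_e\cup\mathcal P_m$. Given $(\eta,P)$, let $Z_1,\dots,Z_n$ be independent with law $P$. Define $\bar e_t,\bar m_t$ and $S$ as in Algorithm 1 with $K=1$. Put*
$$b(\eta)=\mathbb E\{S-r\tau(P)\mid\eta\},\qquad I=I(\eta;Z_1,\dots,Z_n).$$
*Then*
$$\mathbb E|b(\eta)-\mathbb Eb(\eta)|\le C\min\{\sqrt I+I+\exp(-cn),\ nI^{1/4}\}.$$

**Proof of Theorem 2.** Attach a flag $\iota\in\{0,1\}$ to each network, allowing $\iota=1$ only if all $P_k\in\mathcal P_e\cap\mathcal P_m$. Put $\eta=(e,m,\iota)$, so that $H(\eta)\le Cd$. Define
$$O_k=\sum_{t\le r}\phi(1/e(X_{kt}),m(X_{kt});Z_{kt}),\qquad \hat\tau^{*(1)}=\frac1{Kr}\sum_kO_k.$$
By (1), $O_k$ is unbiased for $r\tau(P_k)$. Take the loss of an estimate $a$ to be
$$\frac{|a-\tau|}{N^{-1/2}+\varepsilon}\ \text{ if }\iota=0,\qquad\quad\frac{|a-\hat\tau^{*(1)}|}{\varepsilon}\ \text{ if }\iota=1.$$
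Fix a finitely supported prior. Steps 1–4 show that Algorithm 1 has Bayes risk at most $C$.

*Step 1: forecast errors.* For a finite-valued label $W$, let $\tilde e_{kt},\tilde m_{kt}$ be the forecasts that also condition on $W$. The chain rule for mutual information, Pinsker's inequality and (a) give
$$\sum_{k,t}\mathbb E\{(\tilde e_{kt}-\bar e_{kt})^2+(\tilde m_{kt}-\bar m_{kt})^2\}\le CH(W).\tag{2}$$

Let $W$ consist of $\eta$ and a valid type for each site. Then $H(W)\le C(d+K)$. At each site, either $\tilde e_{kt}=e(X_{kt})$ or $\tilde m_{kt}=m(X_{kt})$. By the calculation in (1), the $t$th term of $D_k=S_k-O_k$ has conditional mean
$$\Delta_{kt}=(\tilde e_{kt}/\bar e_{kt}-1)(\tilde m_{kt}-\bar m_{kt})$$
given $(W,\mathcal G_{kt})$. Write $\Delta_k=\sum_t\Delta_{kt}$. By (2) and the orthogonality of bounded martingale differences,
$$\sum_k\mathbb E|\Delta_k|\le C(d+K),\qquad \mathbb E\Big\{\sum_k(D_k-\Delta_k)\Big\}^2=\sum_k\mathbb E(D_k-\Delta_k)^2\le CN.\tag{3}$$

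*Step 2: fluctuations.* Put
$$b_k=\mathbb E(D_k\mid\eta,\mathcal F_{k-1})=\mathbb E(\Delta_k\mid\eta,\mathcal F_{k-1}).$$
Then $\bar b_k=\mathbb E(b_k\mid\mathcal F_{k-1})$. We claim that
$$\mathbb E\Big|\sum_k(D_k-b_k)\Big|\le C(\sqrt N+d).\tag{4}$$
If $d\ge K$, this follows from (3) and the triangle inequality. If $d<K$, note that the $D_k-b_k$ are martingale differences for $\sigma(\eta,\mathcal F_k)$. Since $|\Delta_k|\le Cr$, (3) gives $\sum_k\mathbb ED_k^2\le CN+Cr(d+K)\le CN$. This proves (4).

*Step 3: bias.* Apply Lemma 6 to the posterior of $(\eta,P_k)$ given $\mathcal F_{k-1}$. The expected informations sum to at most $H(\eta)\le Cd$. Jensen's inequality yields
$$\sum_k\mathbb E|b_k-\bar b_k|\le C\min\{\sqrt{Kd}+d+K\exp(-cn),\ N(d/K)^{1/4}\}\le CN\varepsilon.\tag{5}$$
Now
$$Kr(\tilde\tau-\tau)=\sum_k\{O_k-r\tau(P_k)\}+\sum_k(D_k-b_k)+\sum_k(b_k-\bar b_k).$$
The first sum has second moment at most $CN$. With (4) and (5), we obtain $\mathbb E|\tilde\tau-\tau|\le C(N^{-1/2}+\varepsilon)$.

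*Step 4: both models correct.* Apply (2) with $W=\eta$. On $\{\iota=1\}$, the informed forecasts equal $e$ and $m$. There each term of $D_k$ is bounded by $C(|e-\bar e_{kt}|+|m-\bar m_{kt}|)$ and has conditional mean $(e/\bar e_{kt}-1)(m-\bar m_{kt})$. Consequently
$$\mathbb E\Big[\iota\Big|\sum_kD_k\Big|\Big]\le C(\sqrt d+d),\qquad\sum_k\mathbb E[\iota|b_k|]\le Cd.$$
Together with (5), this gives $\mathbb E[\iota|\tilde\tau-\hat\tau^{*(1)}|]\le C\varepsilon$.

*Step 5: duality.* We use the minimax theorem of Fan (1953). It permits exchanging min and sup for a function that is convex and lower semicontinuous on a compact convex set, and affine in its second argument over a convex set.

Both targets are bounded by a constant $C$, so we may clip all estimators to $[-C,C]$. These estimators form a weak-* compact convex subset of $L_\infty$ of the dominating measure. Each risk is convex and weak-* lower semicontinuous, being a supremum of continuous affine functions. Take the second argument to range over finitely supported priors. We obtain one estimator whose risk is at most $C$ for every flagged network.

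Finally, repeat the construction with each of five disjoint blocks of $r$ patients in the first position, and average the five estimators. The average of the five oracles omits at most four patients per site. It differs from $\hat\tau^*$ by at most $C/(n\sqrt K)\le C\varepsilon$ in $L_2$. ∎

If the types are known or constant, then $H(W)\le Cd$ in Step 1. In that case (3) and Step 5, applied to $(Kr)^{-1}\sum_kS_k$, give the bound stated after Corollary 5.

### A.3 Single-site lemmas

Let $\bar Q$ be the marginal law of $Z_1,\dots,Z_n$, and let $Q_\eta$ be their law given $\eta$. Call a variable *sub-exponential* if its absolute value exceeds $C(1+z)$ with $\bar Q$-probability at most $C\exp(-z)$, for all $z\ge0$.

Split the site into five blocks of size $r$. Only the first enters $S$. We use the other four to build an estimator that is close to $S$ and almost unbiased under two prescribed values of $\eta$.

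We treat two *channels* together. Each has a context $U$, a binary response $R$, and a success probability $q(U)$ for each candidate $f$.

| Channel | $f$ | $U$ | $R$ | $q(U)$ |
|---|---|---|---|---|
| Treatment | $e$ | $X$ | $T$ | $e(X)$ |
| Outcome | $m$ | $(X,T)$ | $V$ | $Tm(X)+(1-T)/2$ |

Let $\bar q_t(\cdot)$ be the predictive success probability given $Z_{<t}=(Z_1,\dots,Z_{t-1})$, as a function of the context. Where it is undefined, set it to $1/2$. Put $u_t=q-\bar q_t$. On a second block $Z_1^\circ,\dots,Z_r^\circ$, define
$$a_t^\circ=u_t(U_t^\circ)\{R_t^\circ-\bar q_t(U_t^\circ)\},\qquad L_t=\sum_{j\le t}\{a_j^\circ-u_j(U_j^\circ)^2/2\}.$$
Let $\sigma$ be the largest $t\in\{0,\dots,r\}$ such that $L_j\ge-1$ for all $j\le t$. The event $\{\sigma\ge t\}$ depends on the first block only through $Z_{<t}$.

Let $\mathsf P$ be the law under which the first block and the contexts $U_t^\circ$ are fixed, and the $R_t^\circ$ are independent Bernoulli$(q(U_t^\circ))$.

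**Lemma 7** *(i) $\mathsf P(\sigma=r)\ge1-\exp(-4)$. (ii) $\sum_{t\le\sigma}\{f(X_t)-\bar f_t\}^2$ is sub-exponential, where $\bar f_t$ is $\bar e_t$ or $\bar m_t$ according to the channel.*

**Proof.** The increments of $L_t$ equal $u_t(R_t^\circ-q)+u_t^2/2$, evaluated at $U_t^\circ$. By Hoeffding's lemma, $\exp(-4L_t)$ is a $\mathsf P$-supermartingale. Ville's inequality proves (i).

For (ii), write
$$a_t=u_t(U_t)\{R_t-\bar q_t(U_t)\},\qquad v_t=u_t(U_t)^2,\qquad v_t^\circ=u_t(U_t^\circ)^2,$$
and set $\zeta_t=a_t^\circ-a_t+(v_t-v_t^\circ)/4$. Then $\zeta_t^2\le\frac{25}8(v_t+v_t^\circ)$. For $\lambda>0$, consider
$$\exp\Big\{\sum_{j\le t}(2\lambda a_j-\lambda^2v_j/2)\Big\}\qquad\text{and}\qquad\exp\Big\{\sum_{j\le t}(2\lambda\zeta_j-2\lambda^2\zeta_j^2)\Big\}.$$
The first is a $\bar Q$-supermartingale for the filtration of the first block, by Hoeffding's lemma and the definition of $\bar q_t$. The second is a supermartingale given $P$, for the filtration of the pairs $(Z_j,Z_j^\circ)$. This holds because swapping $Z_t$ and $Z_t^\circ$ negates $\zeta_t$, and $\cosh y\le\exp(y^2/2)$.

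With probability at least $1-2\exp(-z)$, both exponents are at most $z$ for all $t$. Average the two inequalities and use
$$a_t+\zeta_t=(a_t^\circ-v_t^\circ/2)+(v_t+v_t^\circ)/4.$$
This gives, for all $t$,
$$\lambda L_t+\Big(\frac\lambda4-\frac{27\lambda^2}8\Big)\sum_{j\le t}(v_j+v_j^\circ)\le z.$$
Taking $\lambda=1/27$ and $t=\sigma$ yields $\sum_{t\le\sigma}v_t\le216z+8$. This settles the treatment channel.

In the outcome channel, $v_t=T_ty_t$ with $y_t=\{m(X_t)-\bar m_t\}^2\le1$. Since $\bar e_t\ge c_1$, the process $\exp\{\sum_{j\le t}(c_1y_j/2-T_jy_j)\}$ is a $\bar Q$-supermartingale. One more use of Ville's inequality completes the proof. ∎

**Lemma 8** *For any labels $\eta,\eta'$ there is a statistic $F$ such that $F-S$ is sub-exponential and*
$$|\mathbb E_PF-r\tau(P)|\le C\exp(-cn)\qquad\text{for all }P\in\mathcal P_e\cup\mathcal P_m\cup\mathcal P_{e'}\cup\mathcal P_{m'}.$$

**Proof.** *Construction.* Give each channel two of the four spare blocks: a *gate block*, used as $Z^\circ$ above, and a *selector block*. Fix a channel, with candidates $f,f'$, and put $h=\sqrt r\,\rho(f,f')$. Primes denote objects defined from $f'$.

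Let $\Omega$ be the event that $\sum(q-q')^2\ge c_1^4h^2/2$ over the selector contexts and $\sum(q-q')^2\le h^2/c_1$ over the gate contexts. If $P\in\mathcal P_f\cup\mathcal P_{f'}$, then (a)–(c) and Chernoff bounds give
$$\Pr(\Omega^c\mid P)\le2\exp(-cr).\tag{6}$$

Theorem 1 of Kontorovich (2024) states that product Bernoulli laws with mean vectors $q,q'$ are at total variation distance at least $0.17\min(1,\|q-q'\|_2)$. Given the selector contexts, take an event attaining this distance. An affine function $A$ of its indicator has mean $0$ under $q$ and mean $1$ under $q'$. On $\Omega$ it satisfies
$$|A|\le C/\min(1,h).$$
If $f=f'$, set $A=0$.

On $\Omega$, Pinsker's inequality gives $\mathrm{TV}(\mathsf P,\mathsf P')\le Ch$ for the gate block. Choose a constant $h_0\le1$ so that this is at most $1/4$ when $h\le h_0$. Define
$$\Gamma_t=\frac{1\{\sigma\ge t\}}{\mathsf P(\sigma\ge t)},\qquad \Gamma_t'=\begin{cases}1\{\sigma'\ge t\}/\mathsf P'(\sigma'\ge t),&h>h_0,\\[2pt]1\{\sigma\ge t\}/\mathsf P'(\sigma\ge t),&h\le h_0.\end{cases}$$
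By Lemma 7(i), all denominators are at least $1/2$ on $\Omega$.

Put $g_t=1/e(X_t)-1/\bar e_t$ in the treatment channel and $g_t=m(X_t)-\bar m_t$ in the outcome channel. Define $g_t'$ likewise. The correction for the channel is
$$1_\Omega\{(1-A)\Gamma_tg_t+A\Gamma_t'g_t'\}.\tag{7}$$
Call it $\delta_t$ in the treatment channel and $\gamma_t$ in the outcome channel. Set
$$F=\sum_{t\le r}\phi(1/\bar e_t+\delta_t,\ \bar m_t+\gamma_t;\ Z_t).$$

*Closeness to $S$.* We claim that (7) is a sum of at most two sequences $\xi_tG_t$ with the following properties.

- $G_t$ is a function of $(Z_{<t},X_t)$.
- $\xi_t$ vanishes after some random time $\varsigma$, and its supremum and total variation in $t$ are at most $C$.
- $\sum_{t\le\varsigma}G_t^2$ is sub-exponential.

For $h>h_0$, the two terms of (7) have these properties. Indeed, $A$ is bounded, the denominators are monotone in $t$, and Lemma 7(ii) applies.

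For $h\le h_0$, rewrite (7) on $\Omega$ as
$$\{\Gamma_t+A(\Gamma_t'-\Gamma_t)\}\,g_t+(hA\Gamma_t')\,\frac{g_t'-g_t}h,$$
omitting the second term when $f=f'$. The sequence $\mathsf P(\sigma\ge t)-\mathsf P'(\sigma\ge t)$ has supremum and total variation at most $2\,\mathrm{TV}(\mathsf P,\mathsf P')\le Ch$. The denominators are monotone and at least $1/2$, so $\Gamma_t'-\Gamma_t$ obeys a bound of the same order. Since $|A|\le C/h$, both coefficients have the required form. Finally, $\sum_{t\le r}(g_t'-g_t)^2/h^2$ is sub-exponential by (b) and Jensen's inequality. This proves the claim.

Expanding $\phi$ gives
$$F-S=\sum_t\delta_tT_t(V_t-\bar m_t)+\sum_t\gamma_t(1-T_t/\bar e_t)-\sum_tT_t\delta_t\gamma_t.$$
The last sum is at most $\sum_t(\delta_t^2+\gamma_t^2)$ in absolute value, so it is sub-exponential.

Let $\epsilon_t$ be either $T_t(V_t-\bar m_t)$ or $1-T_t/\bar e_t$. It is bounded and has $\bar Q$-mean zero given $(Z_{<t},X_t)$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-2\exp(-z)$,
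$$\Big|\sum_{j\le t}G_j\epsilon_j\Big|\le z+C\sum_{j\le t}G_j^2\qquad\text{for all }t.$$
Summation by parts gives
$$\Big|\sum_t\xi_tG_t\epsilon_t\Big|\le C\max_{t\le\varsigma}\Big|\sum_{j\le t}G_j\epsilon_j\Big|.$$
Hence $F-S$ is sub-exponential.

*Bias.* Fix $P$. The corrections at time $t$ depend on the first block only through $(Z_{<t},X_t)$. By (1),
$$\mathbb E_PF-r\tau(P)=\sum_t\mathbb E_P\big[\{\pi(X_t)(1/\bar e_t+\delta_t)-1\}\{\mu(X_t)-\bar m_t-\gamma_t\}\big].$$
Given $(Z_{<t},X_t)$, the two factors are independent, because they use different spare blocks. Each factor has absolute mean at most $C$, by the decomposition above and (b).

Suppose $P\in\mathcal P_e$. Given the first block and the contexts in the treatment channel, $A$ has mean zero and is independent of $(\Gamma_t,\Gamma_t')$, and $\Gamma_t$ has mean one. Thus $\delta_t$ has mean $\Pr(\Omega\mid P)g_t$ given $(Z_{<t},X_t)$. The first factor therefore has conditional mean
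$$\Pr(\Omega^c\mid P)\{e(X_t)/\bar e_t-1\}.$$
By (6), the bias is at most $Cr\exp(-cr)$.

If $P\in\mathcal P_{e'}$ with $e'\ne e$, the same argument applies, since $A$ and $\Gamma_t'$ then have mean one. For $\mathcal P_m$ and $\mathcal P_{m'}$, apply it to the second factor. ∎

**Proof of Lemma 6.** Let $\mathcal K_\eta=\mathrm{KL}(Q_\eta\|\bar Q)$, so that $\mathbb E\mathcal K_\eta=I$. It suffices to bound $\mathbb E|b(\eta)-b(\eta')|$ for an independent copy $\eta'$.

*First bound.* Fix $\eta,\eta'$, and let $G=S-F$ with $F$ from Lemma 8. Up to errors of at most $C\exp(-cn)$, we have $b(\eta)=Q_\eta G$ and $b(\eta')=Q_{\eta'}G$. Since $G$ is sub-exponential,
$$\log\bar Q\exp\{\lambda(G-\bar QG)\}\le C\lambda^2\qquad\text{for }|\lambda|\le c.$$
The Donsker–Varadhan inequality $Q\psi\le\mathrm{KL}(Q\|\bar Q)+\log\bar Q\exp(\psi)$, optimized over $\lambda$, gives
$$|Q_\eta G-\bar QG|\le C(\sqrt{\mathcal K_\eta}+\mathcal K_\eta).$$
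The same holds for $\eta'$. Averaging over both labels proves the first bound.

*Second bound.* Let $\mathfrak h=\|\sqrt{dQ_\eta}-\sqrt{dQ_{\eta'}}\|_2$. Then $\mathfrak h\le\sqrt2$ and $\mathfrak h\le\sqrt{\mathcal K_\eta}+\sqrt{\mathcal K_{\eta'}}$. By Cauchy–Schwarz,
$$|Q_\eta\psi-Q_{\eta'}\psi|\le\mathfrak h\,\{2(Q_\eta\psi^2+Q_{\eta'}\psi^2)\}^{1/2}.\tag{8}$$
Let $B(P)=P\phi(1/e',m';Z)-\tau(P)$. It vanishes on $\mathcal P_{e'}\cup\mathcal P_{m'}$.

Suppose $e\ne e'$, and put
$$\psi_1=T(V-m')(1/e'-1/e),\qquad\psi_2=(T-e')(e-e')/\rho(e,e')^2,$$
$$\psi=\psi_1(Z_1)\psi_1(Z_2)\psi_2(Z_3)\psi_2(Z_4).$$
For every site law, $\mathbb E_P\psi=(P\psi_1)^2(P\psi_2)^2\ge0$, and $\mathbb E_P\psi^2\le C$ by (b). On $\mathcal P_{e'}\cup\mathcal P_{m'}$, one of $P\psi_1,P\psi_2$ vanishes. On $\mathcal P_e$, we have $P\psi_1=B(P)$, and $P\psi_2\ge c$ by (c). So (8) gives
$$\mathbb E[B(P)^21\{P\in\mathcal P_e\}\mid\eta]\le C\mathfrak h.$$
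This is trivial when $e=e'$. The same bound holds for $\mathcal P_m$, using
$$\psi_1=(T/e'-1)(m-m'),\qquad\psi_2=T(V-m')(m-m')/\rho(m,m')^2.$$

Hence $\mathbb E[|B(P)|\mid\eta]\le C\sqrt{\mathfrak h}$. Apply (8) to the bounded statistic $S/r-\phi(1/e',m';Z_1)$. It follows that $|b(\eta)-b(\eta')|\le Cr\sqrt{\mathfrak h}$, and averaging gives $CnI^{1/4}$. ∎

### A.4 Lower bound

**Proof of Theorem 3.** We return to the original scale. Take $Y(0)=0$ and $Y(1)\in\{-1,1\}$, independent of $T$ given $X$, and let $X=(1,X_1,\dots,X_{p-1})$. Under the null law $P_0$, the variables $X_j$, $2T-1$ and $Y(1)$ are independent fair signs, so $\tau=0$. It suffices to prove each of the three terms separately.

*First term.* Compare $P_0$ with the law having $\mu\equiv c/\sqrt N$. The two-point method gives $\mathfrak R\ge cN^{-1/2}$.

*Second term.* Let $\ell=s-1$. Form $\ell$ disjoint groups of $\lfloor(p-1)/\ell\rfloor\ge p/(2s)$ non-intercept coordinates. Choose a set $v$ by drawing one coordinate uniformly from each group. For a small constant $c_2$, put
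$$\rho^2=c_2\min\Big[\max\Big\{\frac{d_0}N,\frac1n\sqrt{\frac{d_0}K}\Big\},\frac1{\log N}\Big],\qquad g^0=\frac\rho{\sqrt\ell}\sum_{j\in v}X_j.$$
Let $E_v=\{|g^0|\le1/4\}$ and define
$$g=g^01_{E_v},\qquad t=\tanh g,\qquad\alpha=P_0(gt),\qquad b=-(g+\alpha)(1-t).$$
By symmetry $P_0t=P_0b=0$. Also $P_0t^2\le\rho^2$ and $P_0b^2\le2\rho^2$.

Each site draws an independent fair sign $\xi$ and uses
$$\pi=\frac{1+\xi t}2,\qquad\mu=\frac{\xi b}{1+\xi t}.$$
Its covariate law is that of $P_0$ conditioned on $E_v$. If $\xi=1$, then $\pi=\operatorname{expit}(2g^0)$. If $\xi=-1$, then $\mu=\alpha+g^0$. So Definition 1 holds.

Hoeffding's inequality gives $P_0(E_v^c)\le2\exp\{-1/(32\rho^2)\}$. For small $c_2$, this is at most $1/(10N)$ and also below any prescribed constant. Assumptions 2–4 then hold, and $P_0g^2\ge0.9\rho^2$.

At a site with $\xi=-1$, the target is $\alpha\ge0.9P_0g^2$. At a site with $\xi=1$, we have $\mu=-(g+\alpha)\exp(-2g)$. Since $\alpha\le P_0g^2$, the target there is
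$$P_0(g\sinh2g-\alpha\cosh2g\mid E_v)\ge\{2-\cosh(1/2)\}P_0g^2.$$
Thus $\tau\ge\rho^2/2$ under every alternative.

Dropping the conditioning on $E_v$ changes the law of the data by at most $1/10$ in total variation. The likelihood ratio of one patient against $P_0$ then becomes $1+\xi h_v$, where
$$h_v=(2T-1)t+TYb.$$
Let $v'$ be an independent copy of $v$, and let $J=|v\cap v'|$. For a symmetric function of $\ell$ independent and identically distributed variables, two copies sharing $J$ arguments have covariance between zero and $J/\ell$ times the variance (Hoeffding, 1948). Therefore
$$0\le r_{vv'}:=P_0(h_vh_{v'})=P_0(t_vt_{v'})+\tfrac12P_0(b_vb_{v'})\le2\rho^2J/\ell.$$
Since $\log\cosh y\le\min(y,y^2/2)$ for $y\ge0$, the $\chi^2$ divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big\{\frac{(1+r_{vv'})^n+(1-r_{vv'})^n}2\Big\}^K\le\mathbb E\exp\Big\{\frac{2J}\ell\min(N\rho^2,Kn^2\rho^4)\Big\}\le\mathbb E\exp(2c_2d_0J/\ell).$$
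For $c_2\le1/32$, we have $\exp(2c_2d_0/\ell)\le1+p/(8s^2)$. The variable $J$ is binomial with mean at most $2s^2/p$, so $1+\chi^2\le\exp(1/4)$. The original mixture is therefore within total variation distance $1/2$ of the null. Hence $\mathfrak R\ge\rho^2/8$.

*Third term.* Now let $\Pr(X_1=1)=q$ vary across sites, and keep the other covariates as independent fair signs. When $X_1=-1$, set $(\pi,\mu)=(1/2,0)$. When $X_1=1$, set $(\pi,\mu)=(e,\,y/(qe))$. The site target is $y/e$.

The six cells of $(X_1,T,TY)$ have probabilities affine in $(q,qe,y)$. So any sequence of $n$ cells has probability $\Pi(q,qe,y)$, for a polynomial $\Pi$ of degree at most $n$.

Let $q_j=1/3+j/(3n)$ for $j=1,\dots,n$. Lagrange interpolation gives weights $\omega_j$, with $|\omega_j|\le C^n$, such that $\sum_j\omega_jf(q_j)=f(0)$ for every polynomial $f$ of degree less than $n$. In particular, $\sum_j\omega_j=1$.

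Put $e_1=1/3$ and $e_2=1/2$. Under hypothesis $w\in\{1,2\}$, each site independently draws $(a,j)$ uniformly from $\{1,2\}\times\{1,\dots,n\}$ and uses
$$q=q_j,\qquad e=e_a,\qquad y=\epsilon\,\omega_j1\{a=w\}.$$
Sites with $a=w$ share a 2-sparse logistic propensity score. All other sites satisfy (OM) with $\beta^*=0$. Take $\epsilon=C_1^{-n}K^{-1/4}$ with $C_1$ large. Then $|\mu|\le1/2$ and Assumptions 2–4 hold.

The function $q\mapsto\partial_y\Pi(q,qe_w,0)$ is a polynomial of degree less than $n$. By Taylor's theorem, the probability of a sequence under hypothesis $w$ is therefore
$$\frac1{2n}\sum_{a,j}\Pi(q_j,q_je_a,0)+\frac\epsilon{2n}\,\partial_y\Pi(0,0,0)+O(C^n\epsilon^2).$$
The first two terms do not depend on $w$. There are $6^n$ sequences, each of probability at least $C^{-n}$. So the $\chi^2$ divergence per site is at most $C^n\epsilon^4$. For large $C_1$, the two laws of the whole network are within total variation distance $1/10$.

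Under hypothesis $w$, the target $\tau$ has mean $\epsilon/(2ne_w)$ and standard deviation at most $C^n\epsilon/\sqrt K$. The two means differ by $\epsilon/(2n)$. If $K\ge C_2^n$ for a large constant $C_2$, Chebyshev's inequality places $\tau$ within $\epsilon/(8n)$ of its mean with probability at least $0.9$. Any estimator then gives a test between the two hypotheses, so
$$\mathfrak R\ge c\epsilon/n\ge c\exp(-Cn)K^{-1/4}.$$
If $K<C_2^n$, this bound follows from $\mathfrak R\ge cN^{-1/2}$ after increasing $C$. ∎
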